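# The computational price of censoring in the high-dimensional linear model

Claude

*Autonomous unpublished manuscript*

*A sharp exponent for statistical query algorithms under Gaussian design and independent errors*

**Abstract.** Müller and van de Geer bound the excess risk of the $l_1$-penalised Powell estimator by a multiple of $s\log p/n$, where $s$ is the sparsity. The multiple grows as the fraction $q$ of observations with an uncensored conditional median decreases. We ask how far this loss can be removed.

We take a standard Gaussian design, a constant censoring level and a parameter of bounded Euclidean norm. The errors are independent of the design, with an unknown Lipschitz density that is bounded below at its median zero. Up to logarithmic factors and an arbitrarily small loss in the exponent, a polynomial-time estimator has excess risk at most $(s/n)^{0.6890\ldots}$ at every censoring level. The exponent comes from an explicit transcendental equation. We construct an error distribution showing that no statistical query algorithm with polynomially many queries has a better exponent, when $p\ge\max\{n,4s^2\}$ and both $s$ and $n/s$ are large. Exhaustive search attains the exponent $1$. The penalised estimator with its prescribed tuning does no better than $1/2$.

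## 1 Introduction

Powell [14] estimates a censored linear model by least absolute deviations, without a parametric assumption on the errors. Müller and van de Geer [12] add an $l_1$-penalty and obtain an excess risk of order $s\log p/(nC_2\phi_0^2)$. Here $\phi_0^2$ is the compatibility constant and $C_2$ is the constant in their censoring condition. For a Gaussian design and a censoring level $c\ge0$, the constant $C_2$ is at most $q=P(x\beta^0>c)$. Their bound therefore improves on the constant predictor only when $n$ is roughly $s/q^2$ or more. A count of the informative observations suggests that $s/q$ should be enough.

We show that for efficient statistical query algorithms the threshold lies strictly between the two, at
$$n\approx s\,q^{-\alpha},\qquad \alpha=1.4512\ldots$$
This holds for a Gaussian design, independent errors, $\|\beta^0\|_2$ of order one, and large $s$ and $p$. Above the threshold, a polynomial-time estimator removes the factor $1/C_2$ up to logarithms. Below it, there is an error distribution for which such algorithms do essentially no better than the constant predictor. The lower bound is unconditional, but it does not cover all polynomial-time algorithms.

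Later work on the model treats confidence intervals [1], the penalised Tobit likelihood [10] and truncated regression [4]. To our knowledge it does not determine the dependence on $q$ when the error distribution is unknown.

The closest results concern Gaussian halfspaces whose smaller class has probability $q$. Under random label flips, Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [5] show that efficient statistical query algorithms need a sample size proportional to $q^{-2}$. Mazumdar, Mukherjee and Vardhan [11] recover the direction with a sample size proportional to $q^{-1}$ when the flip probability decays regularly, and they identify flat noise as the obstruction. Computational gaps caused by independent errors in uncensored regression are studied in [2, 6].

An independent error cannot make the response look perfectly flat above the censoring level. Our main step is to determine how flat it can be, on the exponential scale, by the classical Wiener–Hopf method. Gaussian mixtures that are very flat near a point were constructed in [13]. The three stages of our estimator follow the outline of [5]. The passage from correlations to a query bound follows [9], with the Hermite expansion used in [3, 7].

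Section 2 gives the model, the conditions and the estimator. Section 3 states the results and Section 4 proves them. Section 5 evaluates the constants.

## 2 Model description and notation

We observe $n$ independent copies of $(x,y)$ from the constant-censored model of [12],
$$y=\max\{c,\;x\beta^0+\varepsilon\},\tag{1}$$
where $c\in\mathbb R$ is known, $\beta^0\in\mathbb R^p$ and $n,p\ge3$. The estimator of [12] is
$$\hat\beta_\lambda\in\arg\min_{\beta\in\mathcal B}\Big\{\frac1n\sum_{i=1}^n|y_i-\max\{c,x_i\beta\}|+\lambda\|\beta\|_1\Big\}.\tag{2}$$

A *statistical query algorithm with sample size $n$* sees the distribution only through the oracle VSTAT$(n)$ of [9]. It adaptively submits functions $\Gamma(x,y)\in[0,1]$. If $\gamma=E\Gamma$, any answer within $\max\{1/n,\sqrt{\gamma(1-\gamma)/n}\}$ of $\gamma$ is valid. The algorithm may be randomised, and only its number of queries is restricted.

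### Notation

Write $f_\beta(x)=\max\{c,x\beta\}$. The excess risk of an arbitrary predictor $f$ is
$$\mathcal E(f)=E\big[|y-f(x)|-|y-f_{\beta^0}(x)|\big].$$
Put
$$r=\|\beta^0\|_2,\qquad q=P(x\beta^0>c),\qquad c_+=\max\{c,0\},\qquad\Lambda=\log(np).$$
The standard normal density is $\phi$, and $Z,Z',W$ are independent standard normal variables.

Let $\sigma_*$ be the unique positive solution of
$$\sigma+(\sigma^2-1)\arctan\sigma=\pi,\tag{3}$$
and define
$$\kappa=\frac2\pi(1+\sigma_*\arctan\sigma_*),\qquad \alpha=\frac4{\kappa^2}.$$
Then $\sigma_*\approx1.592$, $\kappa\approx1.660$ and $1/\alpha\approx0.689$.

### Model assumptions

Fix positive constants $a$ and $L$ with $a^2<L$.

**Condition 2.1 (Design condition).** $x\sim N(0,I_p)$.

This is the design simulated in [12]. It satisfies the scaling and compatibility conditions of that paper with $\phi_0=1$, but it is not bounded.

**Condition 2.2 (Parameter condition).** $\beta^0$ has at most $s$ non-zero entries, and $0<r\le2$.

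Any other fixed radius reduces to this one by rescaling $y$.

**Condition 2.3 (Error condition).** The error $\varepsilon$ is independent of $x$. It has median zero and an $L$-Lipschitz density $\dot\nu_0$ with $\dot\nu_0(0)\ge a$.

This is the error condition of [12] with its constants named. It implies
$$\dot\nu_0\le\sqrt L,\qquad \dot\nu_0\ge a/2\ \text{ on }[-b,b],\qquad b:=\min\{1,a/(2L)\}.\tag{4}$$

No censoring condition is imposed. The letter $C$ denotes constants that may change from line to line. They depend only on $a$, $L$ and the fixed parameters ($\eta$, $\delta$, $D$) of the statement at hand.

### A polynomial-time estimator

For an event $B$ determined by $(x,y)$, let $m(B)=E[x1_B]$ and let $\hat m(B)$ be its sample version. Let $[u]_k$ keep the $k$ entries of $u$ that are largest in absolute value and set the others to zero. Each step below uses its own third of the sample.

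1. For each $t\in\{j/n^2:1\le j\le n^3\}\cup\{\infty\}$, take $B=\{c_+<y\le c_++t\}$. Normalise the two vectors $\pm[\hat m(B)]_s$ to unit length, unless they vanish.
2. For each unit vector $u$ from Step 1 and each integer $0\le j\le8n/b$, take $B=\{jb/8<xu\le(j+1)b/8,\ y>c_+\}$. Choose an orthonormal basis of the span of $u$ and $[\hat m(B)]_{2s}$. List all points of this span with coordinates in $n^{-1}\mathbb Z$ and norm at most $2$. The zero vector is always listed.
3. Let $\hat\beta$ minimise $\sum_i|y_i-f_\beta(x_i)|$ over the list.

The list has $O(n^6)$ members, and the number of arithmetic operations is polynomial in $n$ and $p$. The estimator uses $s$ and $b$, but not $q$, $r$ or $\nu_0$.

## 3 Results

**Theorem 3.1 (Lower bound).** *For every $\eta\in(0,1/4)$ there is a constant $C$ with the following property. Let $0<q\le1/C$ and $p\ge4s^2$, let $1\le k\le s/C$ be an integer, and suppose that*
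$$n\le\frac sk\,q^{-\alpha+\eta}.$$
*Then there are a level $c>0$ and a symmetric error distribution satisfying Condition 2.3 for which the following holds under Condition 2.1.*

*Take any statistical query algorithm with sample size $n$ that makes at most $q\,p^{k/2}/(Cn)$ queries and returns a predictor $\hat f$. There are a vector $\beta^0$ satisfying Condition 2.2, with $r\ge1$ and $P(x\beta^0>c)=q$, and valid answers such that, with probability at least $3/4$,*
$$\mathcal E(\hat f)\ge q^{1+\eta}.$$

The algorithm may know the error distribution, which depends on $q$. The predictor need not be of the form $f_\beta$. For comparison, the constant predictor $c$ has excess risk at most $Cq\log(e/q)$.

**Theorem 3.2 (Upper bound).** *Assume Conditions 2.1–2.3 and let $\eta\in(0,1/4)$. There is a constant $C$ such that, with probability at least $1-1/p$, the estimator $\hat\beta$ of Section 2 satisfies*
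$$\mathcal E(f_{\hat\beta})\le C\,\frac{s\Lambda^3}{n}\qquad\text{if}\quad nr^2\ge Cs\Lambda^3q^{-\alpha-\eta},\tag{5}$$
*and, for every value of $q$,*
$$\mathcal E(f_{\hat\beta})\le C\Big(\frac{s\Lambda^3}{n}\Big)^{1/\alpha-\eta}.\tag{6}$$
*A statistical query algorithm with sample size $n$ attains the same bounds with a number of queries polynomial in $n$ and $p$.*

**Corollary 3.3.** *For every $\eta>0$ and every integer $D\ge1$ there is a constant $C$ with the following property. Let $C\le s\le n/C$ and $p\ge\max\{n,4s^2\}$. For every statistical query algorithm with sample size $n$ and at most $p^D$ queries, there are a model satisfying Conditions 2.1–2.3 and valid answers such that, with probability at least $3/4$,*
$$\mathcal E(\hat f)\ge(s/n)^{1/\alpha+\eta}.$$

So the exponent in (6) is sharp for these algorithms. The next result places it between two simpler benchmarks.

**Proposition 3.4.**

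*(a) Under Conditions 2.1–2.3, an exhaustive search has excess risk at most $Cs\Lambda^{3/2}/n$ with probability at least $1-1/p$.*

*(b) Let $\eta>0$, $0\in\mathcal B$ and $0<\lambda\sqrt s\le1/C$. There is a model satisfying Conditions 2.1–2.3 in which the estimator (2) has excess risk at least $(\lambda\sqrt s)^{1+\eta}$ with probability at least $3/4$.*

The theorem of [12] requires $\lambda\ge\sqrt{\log p/n}$, so (b) limits its estimator to the exponent $1/2$.

**Remark 1 (The censoring constant).** The censoring condition of [12] asks that $E(f_\beta-f_{\beta^0})^2\ge C_2E(x\beta-x\beta^0)^2$ on a set of vectors containing $\beta=0$. For $c\ge0$ this gives $C_2\le E(Z-c/r)_+^2\le q$.

**Remark 2 (The percentage of censored data).** It is suggested in [12] that the percentage of censored observations matters rather than the censoring level. In the example of Theorem 3.1, $P(y>c)$ tends to a positive constant as $q\to0$. The observed percentage therefore does not determine the difficulty.

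**Remark 3 (Origin of the exponent).** The following picture guides the proofs. Let $r=1$, so that the latent response has density $g=\dot\nu_0*\phi$. If $g$ equals $h$ up to fluctuations of size $\epsilon$ above $c$, first moments have a squared signal-to-noise ratio of about $h^2+\epsilon^2/h$ per observation. The two terms balance at $\epsilon=h^{3/2}$.

The mass of $\dot\nu_0$ near zero produces a fluctuation of size about $q$, which suggests $h^2=q^{4/3}$. However, an oscillation of amplitude $h$ in $\dot\nu_0$ can cancel part of this fluctuation. Lemmas 4.3 and 4.4 show that the best cancellation gives $h^2=q^{\alpha+o(1)}$.

## 4 Proofs

### Preliminary remarks and lemmas

**Lemma 4.1 (Excess risk).** *For any predictor $f$, with $\Delta=|f-f_{\beta^0}|$,*
$$\mathcal E(f)\ge\tfrac{ab}2\,E\min\{\Delta^2,\Delta\}.$$
*If $\|\beta\|_2\le r$, then $\mathcal E(f_\beta)\le C\|\beta-\beta^0\|_2^2\,q\log(e/q)$.*

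*Proof.* Given $x$, the excess risk is $\int_{f_{\beta^0}}^{f}(2P(y\le t\mid x)-1)\,dt$. The integrand is $-1$ for $t<c$ and $2\nu_0(t-x\beta^0)-1$ for $t\ge c$. By (4) it has the sign of $t-f_{\beta^0}$ and modulus at least $a\min\{|t-f_{\beta^0}|,b\}$. Integrating gives the first claim.

For $f=f_\beta$, the integral is at most $\sqrt L\,(x\beta-x\beta^0)^2$. It vanishes outside $B=\{x\beta>c\}\cup\{x\beta^0>c\}$. We have $P(B)\le2q$: for $c\ge0$ because $\|\beta\|_2\le r$, and for $c<0$ because $q\ge1/2$. Finally, $E[Z^21_B]\le CP(B)\log(e/P(B))$ for every event $B$. ∎

Write $\mathcal Ff(\zeta)=\int f(t)e^{i\zeta t}dt$. We use the Paley–Wiener theorem in two forms.

- A function $f\in L^2$ is supported on $[0,\infty)$ if and only if $\mathcal Ff$ extends analytically to the upper half-plane with uniformly bounded $L^2$-norms on horizontal lines. The same holds for $(-\infty,0]$ and the lower half-plane.
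- If $\mathcal Ff$ extends in this way to a horizontal strip adjoining the real axis, its restriction to $\operatorname{Im}\zeta=\sigma$ is the transform of $e^{-\sigma t}f(t)$.

Define
$$F(\sigma)=\frac1\pi\big[\sigma+(1+\sigma^2)\arctan\sigma\big],\qquad\sigma\ge0.$$
Its derivative $F'(\sigma)=\frac2\pi(1+\sigma\arctan\sigma)$ is strictly increasing. Hence
$$\sigma F'(\sigma)-F(\sigma)=\frac1\pi\big[\sigma+(\sigma^2-1)\arctan\sigma\big]$$
increases strictly from $0$ to $\infty$. So (3) has a unique positive solution, and
$$F'(\sigma_*)=\kappa,\qquad\kappa\sigma_*-F(\sigma_*)=1.\tag{7}$$

**Lemma 4.2 (Harmonic extension).** *There is an analytic function $M$ on the upper half-plane with $M(-\bar\zeta)=\overline{M(\zeta)}$ and $0\le\operatorname{Re}M\le1/2$, whose real part has boundary values $U(\omega)=\frac12\min\{\omega^2,1\}$. It satisfies*
$$\frac{\sigma^2-\omega^2}2+\operatorname{Re}M(\omega+i\sigma)\le F(\sigma),\quad\text{with equality at }\omega=0.\tag{8}$$

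*Proof.* Let
$$\operatorname{Re}M(\omega+i\sigma)=\frac1\pi\int\frac{\sigma\,U(\omega+\xi)}{\sigma^2+\xi^2}\,d\xi,$$
and choose the harmonic conjugate that vanishes on the imaginary axis. The function $\xi^2/2-U(\xi)$ is convex, so $U(\xi+\omega)+U(\xi-\omega)-2U(\xi)\le\omega^2$. Since $U$ and the kernel are even, this gives $\operatorname{Re}M(\omega+i\sigma)\le M(i\sigma)+\omega^2/2$. Direct integration gives
$$M(i\sigma)=\frac1\pi\big[\sigma-\sigma^2\arctan(1/\sigma)+\arctan\sigma\big]=F(\sigma)-\frac{\sigma^2}2.\qquad∎$$

From now on $w$ is a large parameter and $h=e^{-w^2}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $w\to\infty$. The next two lemmas show that flatness to order $h^{3/2}$ becomes possible at distance $\kappa w$ from the origin, and not earlier.

**Lemma 4.3 (Cancellation).** *Fix $\delta>0$ and a bounded real function $\psi$ with compact support. For all large $w$ there is a smooth real function $d$ with*
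$$\|d\|_\infty+\|d'\|_\infty\le h^{1+\delta},\qquad\int_{(\kappa+\delta)w}^\infty\big((\psi+d)*\phi\big)^2\le h^3.$$

*Proof.* Put $\theta=(\kappa+\delta)w$, and let $\Omega(\zeta)=\exp(w^2M(-\zeta/w))$ on the lower half-plane. Both $\Omega$ and $1/\Omega$ are bounded and analytic. On the real axis, $|\Omega\,\mathcal F\phi|=1$ for $|\omega|\le w$, and $|\Omega|=h^{-1/2}$ for $|\omega|>w$.

Define $\Psi$ by $\mathcal F\Psi=\Omega\,\mathcal F\phi\,\mathcal F\psi$. It is real by the symmetry of $M$. By (8), $|\Omega\,\mathcal F\phi|\le e^{w^2F(\sigma)}$ on the line $\operatorname{Im}\zeta=-\sigma w$. Plancherel's identity on the line with $\sigma=\sigma_*$ gives
$$\|e^{\sigma_*wt}\Psi\|_2\le e^{w^2F(\sigma_*)}\|e^{\sigma_*wt}\psi\|_2\le e^{w^2F(\sigma_*)+O(w)}.$$
Split $\Psi=\Psi_-+\Psi_+$ into its parts on $(-\infty,\theta]$ and $(\theta,\infty)$. By (7),
$$\|\Psi_+\|_2\le e^{-\sigma_*w\theta+w^2F(\sigma_*)+O(w)}=h^{1+\sigma_*\delta}e^{O(w)}.$$

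Define the real function $d$ by
$$\mathcal Fd=-1_{\{|\omega|\le w\}}\frac{\mathcal F\Psi_+}{\Omega\,\mathcal F\phi}.$$
Then $|\mathcal Fd|\le1_{\{|\omega|\le w\}}|\mathcal F\Psi_+|$. By the Cauchy–Schwarz inequality, $\|d\|_\infty+\|d'\|_\infty\le Cw^{3/2}\|\Psi_+\|_2$. This is at most $h^{1+\delta}$ for large $w$, because $\sigma_*>1$. Moreover,
$$\mathcal F\big((\psi+d)*\phi\big)=\frac{\mathcal F\Psi_-}\Omega+1_{\{|\omega|>w\}}\frac{\mathcal F\Psi_+}\Omega.$$
By the Paley–Wiener theorem, the first term is the transform of a function supported on $(-\infty,\theta]$. The second is the transform of a function with $L^2$-norm at most $h^{1/2}\|\Psi_+\|_2\le h^{3/2}$. ∎

**Lemma 4.4 (Limit of cancellation).** *Fix $\delta\in(0,1)$. There is $w_0=w_0(\delta,a,L)\ge1$ such that the following holds for $w\ge w_0$. Let $\mu\ge0$ be integrable with $\mu\ge a/2$ on $[-b/2,b/2]$. Let $G=\mu*\phi$ and $0\le\theta\le(\kappa-\delta)w$. Then it is impossible that*
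$$G(\theta)\le h\quad\text{and}\quad|G(\theta+t)-G(\theta)|\le2h^{3/2}e^t\ \text{ for all }t\ge0.\tag{9}$$

*Proof.* We test $\mu$ against the square of a function $Q$.

*Construction of $Q$.* For $\operatorname{Im}\zeta>-1$ put
$$\mathcal FA(\zeta)=\frac{\exp\big(\frac{w^2}2M(2(\zeta+i)/w)\big)}{1-i\zeta}.$$
This defines a real function $A$ supported on $[0,\infty)$. Plancherel's identity on $\operatorname{Im}\zeta=-1/2$ gives
$$\|e^{t/2}A\|_2^2\le e^{w^2/2}=h^{-1/2}.\tag{10}$$
Let $Q(u)=\int A(t)e^{-(u-t)^2/4}dt$, so that $\mathcal FQ(\zeta)=2\sqrt\pi\,e^{-\zeta^2}\mathcal FA(\zeta)$. Fix $\sigma\ge0$. On the line $\zeta=\omega+i\sigma w/2$, apply (8) at the point $2\omega/w+i(\sigma+2/w)$. The inequality and its equality case give, respectively,
$$\|Qe^{-\sigma wu/2}\|_2\le e^{w^2F(\sigma)/2+O(w)},\qquad\int Q(u)e^{-\sigma wu/2}du=e^{w^2F(\sigma)/2+O(w)}.\tag{11}$$
In particular $\|Q\|_2^2\le e^{O(w)}$.

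*The function $Q$ is large far to the left.* We use the tilting argument from the theory of large deviations. Put $\kappa_1=\kappa-\delta$. By (7) we can choose $0<\sigma_0<\sigma_*$ and $\kappa_2$ such that
$$\kappa_1<F'(\sigma_0)<\kappa_2,\qquad\sigma_0\kappa_2-F(\sigma_0)=1-\delta'\quad\text{with }\delta'>0.$$
Choose $0<\sigma_1<\sigma_0<\sigma_2$ so close together that
$$F(\sigma_j)+(\sigma_0-\sigma_j)\kappa_j<F(\sigma_0),\qquad j=1,2.$$

Consider the integral in (11) with $\sigma=\sigma_0$. Apply the Cauchy–Schwarz inequality and the first bound of (11), with $\sigma_1$ on $\{u>-\kappa_1w\}$ and with $\sigma_2$ on $\{u<-\kappa_2w\}$. These two ranges contribute at most
$$\exp\Big(\frac{w^2}2\big[F(\sigma_j)+(\sigma_0-\sigma_j)\kappa_j\big]+O(w)\Big),\qquad j=1,2,$$
which is negligible compared with the whole integral. Therefore
$$\int_{-\kappa_2w}^{-\kappa_1w}|Q|\ge e^{w^2(F(\sigma_0)-\sigma_0\kappa_2)/2-O(w)}=h^{(1-\delta')/2}e^{-O(w)}.$$
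Cover this range by $O(w)$ intervals of length $b$ centred in it. By the Cauchy–Schwarz inequality, some $u_0\in[\kappa_1w,\kappa_2w]$ satisfies
$$\int Q(u-u_0)^2\mu(u)\,du\ge\frac a2\int_{-b/2}^{b/2}Q(u-u_0)^2du\ge h^{1-\delta'}e^{-O(w)}.\tag{12}$$

*The contradiction.* The identity
$$\tfrac14(u-t)^2+\tfrac14(u-t')^2=\tfrac12\big(u-\tfrac{t+t'}2\big)^2+\tfrac18(t-t')^2$$
and Fubini's theorem give
$$\int Q(u-u_0)^2\big(\mu(u)-G(\theta)\big)du=\sqrt{2\pi}\iint A(t)A(t')e^{-(t-t')^2/8}\Big[G\big(u_0+\tfrac{t+t'}2\big)-G(\theta)\Big]dt\,dt'.$$
Assume (9). Since $0\le u_0-\theta\le\kappa_2w$ and $t,t'\ge0$, the bracket is at most $h^{3/2}e^{O(w)}e^{t/2}e^{t'/2}$ in modulus. By Young's inequality and (10), the right-hand side is at most $he^{O(w)}$. Also $G(\theta)\|Q\|_2^2\le he^{O(w)}$. So the left-hand side of (12) is at most $he^{O(w)}$, which is impossible for large $w$. ∎

We now build the hard error distribution. Fix $\delta\in(0,1)$ and put
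$$\tau=\delta/4,\qquad r=\sqrt{1+\tau^2},\qquad c=(\kappa+2\delta)w.$$
Let $L'=(a^2+L)/2$ and $\psi(u)=(a-L'|u|)_+$. This triangle has mass $a^2/L'<1$. With $d$ from Lemma 4.3 and $\ell(u)=e^{-h|u|}$, define
$$\dot\nu_0(u)=\psi(u)+\ell(u)\big(h_1+d(|u|)\big),\tag{13}$$
where $h_1$ makes the total mass one.

Since $\int\ell=2/h$ and $\|d\|_\infty=o(h)$, we have $h_1/h\to(1-a^2/L')/2$. Hence, for large $w$,
$$h\ell/C\le\dot\nu_0-\psi\le h\ell,\qquad\dot\nu_0\le C\ell.\tag{14}$$
The density (13) is even, is at least $a$ at zero, and has Lipschitz constant $L'+o(1)<L$. So Condition 2.3 holds. Since $c\to\infty$ and $hc\to0$, we also have $P(y>c)\to(1-a^2/L')/2$, as claimed in Remark 2.

For a unit vector $v$, let $P_v$ be the law of $(x,y)$ when $\beta^0=rv$. Let $P_0$ be the product of its two marginals, which does not depend on $v$. The likelihood ratio $dP_v/dP_0$ has the form $R(xv,y)$. Define
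$$\chi(\rho)=E_0\big[R(xv,y)R(xv',y)\big]-1,\qquad\rho=\langle v,v'\rangle.$$

**Lemma 4.5 (Correlations).** *For large $w$ we have $\chi(1)\le C/h$, and $0\le\chi(\rho)\le Ch^2\rho$ for $0\le\rho\le\rho_0:=\tau^2/r^2$.*

*Proof.* Let $g=\dot\nu_0*\phi$. The latent response has density $\bar g(t)=Eg(t-\tau W)$. By (14), $g\le C\ell$ and $\bar g\ge h\ell/C$. By symmetry, $P(y=c)\ge1/2$. Thus $R(z,c)\le2$, and for $t>c$,
$$R(z,t)=\dot\nu_0(t-rz)/\bar g(t)\le Ce^{2|z|}/h.$$
It follows that $\chi(1)\le E_vR\le C/h$.

Expand $R(\cdot,y)$ in Hermite polynomials. Its constant coefficient is $1$, so Mehler's formula gives $\chi(\rho)=\sum_{j\ge1}\chi_j\rho^j$ with all $\chi_j\ge0$. It therefore suffices to show that $\chi(\rho_0)\le Ch^2$.

Put $\theta=(\kappa+\delta)w$. For $t\ge\theta$ we make three replacements in
$$g(t)=(\psi*\phi)(t)+\int\ell(t-u)\big(h_1+d(|t-u|)\big)\phi(u)\,du.$$

- Replace $\ell(t-u)$ by $\ell(t)$. Since $|\ell(t-u)-\ell(t)|\le h|u|e^{|u|}\ell(t)$, the error is at most $Ch^2\ell(t)$.
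- Replace $d(|t-u|)$ by $d(t-u)$. The error is at most $2hP(Z>t)\ell(t)$.
- Replace $\psi*\phi$ by $\ell\cdot(\psi*\phi)$. The error is at most $hte^t(\psi*\phi)(t)\ell(t)$.

As $\kappa^2>2$, the last two errors are also at most $Ch^2\ell(t)$. Hence
$$|g-h_1\ell|\le\ell\cdot\big(|(\psi+d)*\phi|+Ch^2\big)\quad\text{on }[\theta,\infty).$$
By Lemma 4.3,
$$\int_\theta^\infty\frac{(g-h_1\ell)^2}\ell\le Ch^3.\tag{15}$$

Next put
$$J(u)=\int_c^\infty\frac{(g(t-u)-h_1\ell(t))^2}{h\ell(t)}\,dt.$$
If $|u|\le\delta w$, then $t-u\ge\theta$ in this integral and $|\ell(t-u)-\ell(t)|\le2h|u|\ell(t)$. So (15) gives $J(u)\le Ch^2(1+u^2)$. For every $u$, the bound $g\le C\ell$ gives $J(u)\le Ce^{2|u|}/h^2$. Since $P(|\tau W|>\delta w)\le2h^8$, the Cauchy–Schwarz inequality yields $EJ(\tau W)\le Ch^2$.

At correlation $\rho_0$ we can write $rxv=\tau W+Z$ and $rxv'=\tau W+Z'$. Integrating out $Z$ and $Z'$ gives
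$$\chi(\rho_0)=E\int_c^\infty\frac{(g(t-\tau W)-\bar g(t))^2}{\bar g(t)}dt+\frac{E\big(\int_c^\infty(g(t-\tau W)-\bar g(t))\,dt\big)^2}{P(y=c)}.$$
The second term is at most twice the first, by the Cauchy–Schwarz inequality. In the first term, the variance of $g(t-\tau W)$ is at most its second moment about $h_1\ell(t)$. Hence $\chi(\rho_0)\le C\,EJ(\tau W)\le Ch^2$. ∎

The last lemma is standard. The splitting of the range in its second part is an idea of Feldman [8].

**Lemma 4.6 (Concentration inequality).** *Let $X=X(x,y)$ satisfy $|X|\le|xu|$ for some $\|u\|_2\le4$. Put $K=8\sqrt\Lambda$ and $V=E[X^21_{\{|X|\le K\}}]$. For $t\ge1$, the mean of $\lfloor n/3\rfloor$ independent copies of $X$ is within*
$$C\big(\sqrt{Vt/n}+Kt/n\big)$$
*of $EX$ with probability at least $1-2e^{-t}$. The same accuracy, with $t=\Lambda$, is obtained from at most $C\Lambda$ queries to VSTAT$(n)$.*

*Proof.* We have $P(|xu|>K)\le2/n^2$. By the Cauchy–Schwarz inequality, $E[|X|^j1_{\{|X|>K\}}]\le C\,8^jj!/n$ for $j\ge1$. So $E|X|^j\le\frac{j!}2K^{j-2}(V+C/n)$ for $j\ge2$, and Bernstein's inequality gives the first claim.

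For the second, let $K_j=2^{-j}K$ and $B_j=\{K_j/2<|X|\le K_j\}$. Query $X_\pm1_{B_j}/K_j$ for all $j\ge0$ with $K_j\ge1/n$. The total error is at most
$$\frac Cn+2\sum_jK_j\Big(\sqrt{P(B_j)/n}+\frac1n\Big).$$
Now use $\sum_jK_j^2P(B_j)\le4V$ and the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 3.1

Use the model (13), with $w$ determined by $P(rZ>c)=q$. As $q\to0$,
$$h^2=q^{4r^2/(\kappa+2\delta)^2+o(1)}.$$
The limiting exponent tends to $\alpha$ as $\delta\to0$. So we can fix $\delta$ such that $q^2\le h^2\le q^{\alpha-\eta/2}$ for all small $q$.

*The candidates.* We use the Reed–Solomon packing. Choose a prime $N\in[p/(2s),p/s]$. Then $N\ge\sqrt p\ge2s$. Identify $sN$ of the coordinates with $\{1,\dots,s\}\times\mathbb F_N$. For each polynomial of degree less than $k$ over $\mathbb F_N$, take $s^{-1/2}$ times the indicator of its graph on $\{1,\dots,s\}$.

This gives a set $\mathcal V$ of $N^k\ge p^{k/2}$ unit vectors, each with $s$ non-zero entries. Distinct members satisfy $0\le\langle v,v'\rangle\le k/s\le\rho_0$. By Lemma 4.5 and the assumption on $n$,
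$$\chi(\langle v,v'\rangle)\le\frac{Cq^{\eta/2}}n\le\frac1{4n}\quad(v\ne v'),\qquad\chi(1)\le\frac Cq.$$

*One query excludes few candidates.* Fix a query $\Gamma$, and let $\gamma_v=E_v\Gamma$ and $\gamma_0=E_0\Gamma$. If $\gamma_0$ is not a valid answer under $P_v$, then
$$\operatorname{Var}_0\Gamma\le\gamma_0(1-\gamma_0)\le\gamma_v(1-\gamma_v)+|\gamma_v-\gamma_0|\le2n(\gamma_v-\gamma_0)^2.$$
Let $S$ be a non-empty set of such $v$ on which $\gamma_v-\gamma_0$ has a fixed sign. Then $\operatorname{Var}_0\Gamma>0$, and
$$\frac{|S|^2\operatorname{Var}_0\Gamma}{2n}\le\operatorname{Cov}_0\Big(\Gamma,\sum_{v\in S}R(xv,y)\Big)^2\le\operatorname{Var}_0\Gamma\cdot\Big(|S|\chi(1)+\frac{|S|^2}{4n}\Big).$$
So $|S|\le4n\chi(1)$. Counting both signs, $\gamma_0$ is invalid for at most $Cn/q$ candidates.

*One predictor fits at most one candidate.* Let $v\ne v'$. Since $\langle v,v'\rangle\le1/2$ and $c\ge2$,
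$$P\big(c+1<rxv\le c+2,\ rxv'\le c\big)\ge\tfrac12P(c+1<rZ\le c+2)=q^{1+o(1)}.$$
On this event $f_{rv}-f_{rv'}\ge1$, so any predictor is at distance at least $1/2$ from one of the two. By Lemma 4.1, its excess risks under $P_v$ and $P_{v'}$ sum to at least $2q^{1+\eta}$ for small $q$.

*Conclusion.* Let the oracle answer $\gamma_0$ whenever this is valid, and $\gamma_v$ otherwise. Fix the internal randomness of the algorithm, and consider the run in which every answer is $\gamma_0$. If the constant in the theorem is large enough, this is the actual run for at least $7/8$ of the candidates. Its output has excess risk below $q^{1+\eta}$ for at most one candidate, and $|\mathcal V|\ge8$. So the algorithm fails for at least $3/4$ of the candidates. Averaging over the internal randomness gives a $v$ for which it fails with probability at least $3/4$. ∎

### Proof of Theorem 3.2

*Accuracy of the means.* Each step uses fresh data and polynomially many means. Apply Lemma 4.6 with $t=C\Lambda$ to all of them, conditionally on the earlier steps. All the resulting bounds hold together with probability at least $1-1/p$. In the statistical query version they hold for all valid answers. The rest of the proof uses only these bounds.

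For a coordinate of $x1_B$ we have $V\le K^2P(B)$. Suppose that $m(B)$ has at most $k$ non-zero entries, where $k\in\{s,2s\}$. On the union of the supports of $m(B)$ and $[\hat m(B)]_k$, the latter is a best $k$-sparse approximation of $\hat m(B)$. Therefore
$$\big\|[\hat m(B)]_k-m(B)\big\|_2\le2\sqrt{2k}\,\|\hat m(B)-m(B)\|_\infty\le C\sqrt s\Big(\Lambda\sqrt{\frac{P(B)}n}+\frac{\Lambda^{3/2}}n\Big).\tag{16}$$

*Step 3 selects a nearly best member of the list.* Write $\mathcal E_\beta=\mathcal E(f_\beta)$. For listed $\beta,\beta'$, let $T(\beta,\beta')$ be the estimated mean of $X=|y-f_\beta|-|y-f_{\beta'}|$. By Lemma 4.1, $V\le CK(\mathcal E_\beta+\mathcal E_{\beta'})$. Hence
$$|T(\beta,\beta')-(\mathcal E_\beta-\mathcal E_{\beta'})|\le\tfrac12(\mathcal E_\beta+\mathcal E_{\beta'})+\epsilon,\qquad\epsilon=CKt/n.$$
The estimator $\hat\beta$ minimises $\max_{\beta'}T(\beta,\beta')$. In the statistical query version we take this as its definition. For every listed $\beta$,
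$$\tfrac12\mathcal E_{\hat\beta}-\tfrac32\mathcal E_\beta-\epsilon\le T(\hat\beta,\beta)\le\max_{\beta'}T(\beta,\beta')\le\tfrac32\mathcal E_\beta+\epsilon.$$
Thus
$$\mathcal E_{\hat\beta}\le6\mathcal E_\beta+CKt/n.\tag{17}$$

It remains to find a good member of the list. Assume first the sample size condition in (5). Put $v=\beta^0/r$ and $\theta=c_+/r$. Choose $\delta$ with $4/(\kappa-\delta)^2=\alpha+\eta/2$, and let
$$w=\max\{w_0,\theta/(\kappa-\delta)\},\qquad H=rh\le1.$$
Since $q\le e^{-\theta^2/2}$, we have $h^2\ge q^{\alpha+\eta/2}/C$ and $1+\theta\le Cq^{-\eta/2}$. So
$$nH^2\ge C_0(1+\theta)s\Lambda^3,\tag{18}$$
where $C_0$ can be made as large as we wish by increasing the constant in (5).

*Step 1 finds the direction.* Let $g$ be the density of $(x\beta^0+\varepsilon)/r$. For $t\in(0,\infty]$, let $B_t=\{c_+<y\le c_++rt\}$. The identity $E[Z1_{\{Z>z\}}]=\phi(z)$ gives
$$m(B_t)=\big(g(\theta)-g(\theta+t)\big)v,\qquad P(B_t)=\int_\theta^{\theta+t}g.$$
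We claim that some $t\in(0,2\log(1/H)]\cup\{\infty\}$ satisfies
$$\|m(B_t)\|_2>\tfrac12H\big(\sqrt{P(B_t)}+H\big).\tag{19}$$

Suppose not. The case $t=\infty$ gives $g(\theta)\le H$. For $t\le2\log(1/H)$ we get $g(\theta+t)\le2H$, and hence $P(B_t)\le2Ht$. Using the failure of (19) once more,
$$|g(\theta+t)-g(\theta)|\le\tfrac12H^{3/2}(\sqrt{2t}+1)\le H^{3/2}e^t.$$
The final bound also holds for larger $t$, because $0\le g\le1$. Now $G=g/r$ equals $\mu*\phi$ with $\mu(u)=\dot\nu_0(ru)$. Since $r\le2$, the function $\mu$ is as in Lemma 4.4 and $G$ satisfies (9). This contradiction proves the claim.

If the $t$ in (19) is finite, round $rt$ down to a multiple of $n^{-2}$. By (18), $r\ge H\ge n^{-1/2}$. Hence $rt\le2\log n\le n$. Since $|g'|\le1/4$, the rounding changes $\|m(B_t)\|_2$ by at most $1/(4rn^2)\le H^2/4$. So one of the events $B$ of Step 1 has
$$\|m(B)\|_2\ge\tfrac14H\big(\sqrt{P(B)}+H\big).$$
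By (16) and (18), one of the unit vectors $u$ of Step 1 then satisfies
$$\|u-v\|_2^2\le\frac{Cs\Lambda^3}{nH^2}\le\frac b{4(1+\theta)}.\tag{20}$$

*Step 2 refines it.* Write $\beta^0=r_1u+\beta^\perp$ with $\beta^\perp$ orthogonal to $u$. Then $r_1=r(1-\|u-v\|_2^2/2)$. The condition in (5) gives $nq\ge\Lambda$, so $\theta\le\sqrt{2\log n}$. Hence $j=\lfloor8\theta/b\rfloor$ is used in Step 2. Let $I=(jb/8,(j+1)b/8]$ and $B=\{xu\in I,\ y>c_+\}$.

For $z\in I$, (20) gives
$$|c_+-r_1z|\le(r-r_1)\theta+b/4\le b/2.$$
Gaussian integration by parts in the directions orthogonal to $u$ gives $m(B)=m_1u+m_2\beta^\perp$ for some $m_1$, where
$$m_2=E\big[1_{\{xu\in I\}}\,\dot\nu_0(c_+-r_1xu-x\beta^\perp)\big]\ge\frac a2P(Z\in I)\,P(|x\beta^\perp|\le b/2)\ge\frac{P(Z\in I)}C.$$
Moreover $P(B)\le P(Z\in I)$, and $P(Z\in I)\ge P(\theta<Z\le\theta+b/8)\ge q/C$.

The vector $m(B)$ has at most $2s$ non-zero entries, and $\beta^0-m(B)/m_2$ is a multiple of $u$. So by (16) and $nq\ge\Lambda$, the distance from $\beta^0$ to the span of $u$ and $[\hat m(B)]_{2s}$ is at most $C\Lambda\sqrt{s/(nq)}$.

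Project $\beta^0$ on this span and round its coordinates towards zero. This gives a listed $\beta$ with
$$\|\beta\|_2\le r,\qquad\|\beta-\beta^0\|_2^2\le\frac{Cs\Lambda^2}{nq}.$$
Lemma 4.1 gives $\mathcal E_\beta\le Cs\Lambda^3/n$. With (17), this proves (5).

*The uniform bound.* We may assume $s\Lambda^3\le n$, since every listed vector has excess risk at most $4$. If the condition in (5) holds, (6) follows from (5). Otherwise, Lemma 4.1 bounds the excess risk of the zero vector by
$$Cr^2q^{1-\eta}\le C\big(r^2q^{\alpha+\eta}\big)^{\frac{1-\eta}{\alpha+\eta}}\le C\Big(\frac{s\Lambda^3}n\Big)^{\frac{1-\eta}{\alpha+\eta}}.$$
Apply (17). Running the argument with $\eta/2$ in place of $\eta$ gives (6). ∎

### Proof of Corollary 3.3

Apply Theorem 3.1 with a small $\eta'$, with $k=2D+6$ and with $q=(s/(kn))^{1/(\alpha-\eta')}$. Then $q\ge1/n\ge1/p$, so the theorem allows at least $p^{D+1}/C\ge p^D$ queries. If $\eta'$ is small and $n/s$ is large, then $q^{1+\eta'}\ge(s/n)^{1/\alpha+\eta}$. ∎

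### Proof of Proposition 3.4

(a) Run Step 3 on all vectors in $n^{-1}\mathbb Z^p$ with at most $s$ non-zero entries and norm at most $2$. There are at most $e^{Cs\Lambda}$ of them, so (17) holds with $t=Cs\Lambda$. Rounding $\beta^0$ towards zero gives a member with excess risk at most $Cs/n^2$.

(b) Take $\dot\nu_0(u)=(a-a^2|u|)_+$, and let $\beta^0$ have $s$ entries equal to $s^{-1/2}$. Choose $c\ge2+1/a$ with $\phi(c-1/a)=\lambda\sqrt s/8$. Then
$$E(y-c)\le E(Z+1/a-c)_+\le\lambda\sqrt s/8.$$
Comparing $\hat\beta_\lambda$ with $0$ in (2) gives $\lambda\|\hat\beta_\lambda\|_1\le\frac1n\sum_i(y_i-c)$. By Markov's inequality, $\|\hat\beta_\lambda\|_1\le\sqrt s/2$ with probability at least $3/4$. In that case $|\langle\hat\beta_\lambda,\beta^0\rangle|\le1/2$.

For a new $x$ with $c+1<x\beta^0\le c+2$, we then have $x\hat\beta_\lambda\le c$ with conditional probability at least $1/2$. By Lemma 4.1, the excess risk is at least $P(c+1<Z\le c+2)/C$. This equals $(\lambda\sqrt s)^{1+o(1)}$ as $\lambda\sqrt s\to0$. ∎

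## 5 Numerical results

### 5.1 The constants

The left-hand side of (3) is $3.14125\ldots$ at $\sigma=1.5919$ and $3.14171\ldots$ at $\sigma=1.5920$. Solving between these points gives
$$\sigma_*\approx1.59197,\qquad\kappa\approx1.66017,\qquad\alpha\approx1.45129,\qquad1/\alpha\approx0.68904.$$
Table 1 compares the worst-case excess risks.

| Method | Exponent of $s/n$ | Source |
|---|---|---|
| Estimator (2) with $\lambda\ge\sqrt{\log p/n}$ | at most $1/2$ | Proposition 3.4(b) |
| Polynomial-time estimator of Section 2 | at least $0.6890\ldots$ | Theorem 3.2 |
| Any algorithm with polynomially many statistical queries | at most $0.6890\ldots$ | Corollary 3.3 |
| Exhaustive search | at least $1$ | Proposition 3.4(a) |

*Table 1. Exponents under Conditions 2.1–2.3 and the assumptions of the cited results, ignoring logarithmic factors. Larger is better.*

### 5.2 Conclusion

For a Gaussian design, independent errors and a parameter of norm of order one:

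- The factor $1/C_2$ in the excess risk bound of [12] is not statistically necessary.
- It can be removed in polynomial time, up to logarithms, when $n$ exceeds $s\Lambda^3q^{-1.4512\ldots}$ by an arbitrarily small power of $1/q$.
- For large $s$ and $p$, this exponent is optimal among statistical query algorithms with polynomially many queries. We have not proved this for other polynomial-time algorithms.
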